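# The petrol station game: a non-constant average price determines a market with finitely many types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Pontiroli and Romanò describe daily fuel prices by a mean field game driven by the displayed regional average. They leave open whether the clusters of stations and their parameters can be identified. We answer this question for exact data, in their model (Gaussian estimates, positive cost coefficients) and in its extension to forward-looking stations. Among markets with finitely many types of station, every non-constant path of the average determines the number of types, their shares, their costs up to scale, their uncertainties, their discount factors and their individual prices. A constant path never does. The recovery is Lipschitz stable on compact sets of markets with a fixed number of distinct types and a non-constant average. Among myopic markets with at most $K$ types, the first $6K$ daily averages determine almost every market, while the first $6K-2$ determine almost none.

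**Key words:** average fuel price, mean field games, clustering, identifiability, functional transcendence.

## 1 Introduction

An Italian law of 2023 required petrol stations to show the regional average price. Starting from the meeting game of [2], Bagagiolo, Pontiroli and Romanò [1] modelled how stations react to this number, and proved convergence to a unique equilibrium. They then divided 173 stations of the Province of Trento into three clusters and fitted twelve cost coefficients to the path of the average. Two questions remain open in [1]: how to justify the number of clusters, and whether the parameters are identifiable. Any economic reading of the fit depends on the answers.

A negative answer would seem natural. The observer sees one number per day, along a single path that cannot be steered or repeated, and the path soon flattens.

In this paper we prove that this path contains the whole market. We keep the costs and the Gaussian estimates of [1], and also give each station its own discount factor. The model of [1] is the myopic case, in which all discount factors vanish. The main result, Theorem 1, states that **two markets with finitely many types and the same non-constant average are equal**, once the scale of each station's cost is normalized. It assumes no genericity, no bound on the number of types, and no knowledge of any individual price.

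The proof compares two counts. If two different markets had the same average, their prices would satisfy one additional linear equation per day. A transcendence property of the normal distribution function leaves no room for so many equations, unless some stations copy each other up to a sign and a delay. Positivity of the costs and of the shares excludes this possibility.

Section 2 presents the model. Section 3 proves Theorem 1 and two versions with finitely many observations: one for compact families, with a stability estimate, and one for generic myopic markets, with a number of consecutive days that is optimal to within one. Section 4 discusses calibration and the limits set by finite precision.

*Earlier work.* Liu, Mou and Zhang [3] recover costs in mean field games from value functions measured for a family of initial distributions. Ren, Soedjak and Wang [4] do so for a known number of populations. The closest data to ours are those of Lambrecht and Laurière [5], who observe mean and covariance paths in linear-quadratic games and find that the parameters are not uniquely determined. Liao, Fang, Yang and Tarokh [6] give rank conditions when the equilibrium policy and the discount factor are known. These works do not recover an unknown population from one scalar path.

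The idea that nonlinearity can overcome the non-identification of linear interaction models [7] is due to Brock and Durlauf [8]. Our result likewise relies on the functional form, without which discount factors are in general not identified [9]. Albertini and Sontag [10] prove a related rigidity for neural networks, using their whole input-output behaviour. The dimension argument of Theorem 2(a) is Sontag's [11]. Lemma 1 is an inequality of Ax–Schanuel type, proved by the method of Ax [12] and Rosenlicht [13]. See [14] for a general theory, and [15] for the error function and for this way of counting transcendence degrees. We claim no priority for that lemma.

## 2 The analytical model

We recall the costs of [1]. A station with current price $p^-$ sees the average $\bar p$ and forms the estimate $\tilde p=\bar p+\sigma\varepsilon$, with $\varepsilon$ standard normal. Choosing the price $p^+$ costs

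$$c(p^-,\bar p,p^+)=\alpha[\tilde p-p^+]_++\beta[p^+-\tilde p]_++\frac\gamma2(p^+-p^-)^2+\frac\delta2(p^+)^2,$$

where $\alpha,\beta,\gamma,\delta,\sigma>0$. The four terms are the competition, fidelity, reputation and absolute price costs. Multiplying the cost of a station by a positive number does not affect its choices, so **we normalize $\alpha+\beta=1$**. Let $N$ be the standard normal distribution function. By [1, Proposition 1],

$$\partial_{p^+}\mathbb E[c]=N\Big(\frac{p^+-\bar p}{\sigma}\Big)-\alpha+\gamma(p^+-p^-)+\delta p^+ .$$

**Definition 1.** A *type* is a vector

$$(\alpha,\gamma,\delta,\sigma,\rho,p_0)\in(0,1)\times(0,\infty)^3\times[0,1)\times\mathbb R,$$

where $\rho$ is the discount factor and $p_0$ the initial price. A *market* is a probability measure on types with finite support. It is *myopic* if $\rho=0$ for all its types.

We denote by $\Theta_K$ the set of lists $\theta$ of $K$ types with shares $w_i>0$, $\sum_iw_i=1$. Repetitions are allowed, so $\Theta_K$ represents all markets with at most $K$ types.

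**Definition 2.** An *equilibrium path* is a family of bounded sequences $(p_{i,n})_{n\ge0}$, starting from the initial prices, with the following property. Taking $\bar p_n=\sum_jw_jp_{j,n}$ as given, the $i$-th sequence minimizes

$$\sum_{n\ge0}\rho_i^n\,\mathbb E[c_i(p_{i,n},\bar p_n,p_{i,n+1})]$$

among bounded sequences with the same initial price. If $\rho_i=0$, we require instead that each $p_{i,n+1}$ minimize the expected cost of day $n$.

The evolution in [1], with or without clusters, is the myopic case with $m$ stations and $w_i=1/m$.

### 2.1 Well-posedness

Set

$$q_{i,n}=\frac{p_{i,n+1}-\bar p_n}{\sigma_i},\qquad D_i(z)=\gamma_i-(\gamma_i+\delta_i+\rho_i\gamma_i)z+\rho_i\gamma_iz^2 .$$

The polynomial $D_i$ determines $\gamma_i,\delta_i,\rho_i$. It is positive on $(-\infty,0]$, and $D_i(1)=-\delta_i<0$.

**Proposition 1.** *Every $\theta\in\Theta_K$ has a unique equilibrium path $p_n=(p_{i,n})_i$. It is the unique bounded solution, with the given initial prices, of*

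$$N(q_{i,n})=\alpha_i+\gamma_ip_{i,n}-(\gamma_i+\delta_i+\rho_i\gamma_i)p_{i,n+1}+\rho_i\gamma_ip_{i,n+2}.\tag{1}$$

*Moreover:*

*(a) Each $p_{i,n}$ is real-analytic in $\theta$. The prices of a type are determined by that type and the sequence $(\bar p_n)$.*

*(b) $p_{n+1}=G(p_n)$, where $G$ is an analytic contraction of $(\mathbb R^K,\|\cdot\|_\infty)$ that does not depend on the initial prices.*

*(c) At the fixed point $p^*$ of $G$, the Jacobian $JG$ has all its eigenvalues in $(0,1)$.*

*(d) System (1) is equivalent to $p_n=B(p_{n+1},p_{n+2})$, with $B$ analytic in its arguments and in the parameters.*

*Proof.* Equations (1) are the first-order conditions, which are also sufficient by convexity. Solving for $p_{i,n+1}$ gives

$$p_{i,n+1}=b_i(p_{i,n},\bar p_n,p_{i,n+2}),\tag{2}$$

with $b_i$ analytic. Put $A_i=N'(q_{i,n})/\sigma_i$. The three partial derivatives of $b_i$ are non-negative, and since $N'$ is bounded their sum satisfies

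$$\frac{A_i+\gamma_i+\rho_i\gamma_i}{A_i+\gamma_i+\rho_i\gamma_i+\delta_i}\le L<1 .$$

As in [1, Proposition 2], the right-hand side of (2) is therefore a contraction, now on bounded sequences $(p_n)_{n\ge1}$. This gives existence and uniqueness, also for a single type facing a given $(\bar p_n)$.

The functions $b_i$ extend holomorphically near every compact set of arguments and parameters. The contraction is thus analytic, and the implicit function theorem in Banach spaces gives (a), including at $\rho_i=0$.

For two initial vectors, $\Delta=\sup_{n\ge1}\|p_n-p'_n\|_\infty$ satisfies $\Delta\le L\max(\|p_0-p'_0\|_\infty,\Delta)$. Hence $G:p_0\mapsto p_1$ is $L$-Lipschitz. Uniqueness gives $p_{n+1}=G(p_n)$, which proves (b).

Let $JG(p^*)v=\lambda v$ with $0\ne v\in\mathbb C^K$, so that $|\lambda|<1$. Put $u=\sum_iw_iv_i$. Linearizing (1) at $p^*$ gives $A_i(\lambda v_i-u)=D_i(\lambda)v_i$. Multiply by $w_i\overline{v_i}/A_i$ and sum. Then $\lambda$ is a root of

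$$h(z)=\sum_i\frac{w_i|v_i|^2}{A_i}D_i(z)-z\sum_iw_i|v_i|^2+|u|^2 .$$

This is a convex real polynomial of degree at most two. We have $h(0)>0$, and $h(1)<0$ because $|u|^2\le\sum_iw_i|v_i|^2$. So one root lies in $(0,1)$ and the other, if any, exceeds $1$. This proves (c).

Finally, multiply (1) by $w_i/\gamma_i$ and sum. The quantity

$$\bar p_n-\sum_i\frac{w_i}{\gamma_i}N\Big(\frac{p_{i,n+1}-\bar p_n}{\sigma_i}\Big)$$

is then an affine function of $(p_{n+1},p_{n+2})$. Its derivative in $\bar p_n$ is at least $1$, so it determines $\bar p_n$ analytically. Equation (1) then gives $p_{i,n}$, which proves (d). ∎

### 2.2 Prices in continuous time

Let $\mathcal E$ be the set of real-analytic functions $f:\mathbb R\to\mathbb R$ that, for large $t$, have the form

$$f(t)=\Psi(t^{k_1}\lambda_1^t,\dots,t^{k_r}\lambda_r^t),\tag{3}$$

with integers $k_j\ge0$, numbers $\lambda_j\in(0,1)$, and a convergent real power series $\Psi$. This class is closed under analytic functions of finitely many of its members, and under the shift $(Sf)(t)=f(t+1)$. Each member has a finite limit at $+\infty$, so a periodic member is constant.

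**Proposition 2.** *(a) A function of the form (3) either vanishes for all large $t$ or has no large zeros. In particular, a member of $\mathcal E$ that vanishes on infinitely many days $n\in\mathbb N$ is zero.*

*(b) There are unique $p_i\in\mathcal E$ with $p_i(n)=p_{i,n}$. Setting $\bar p=\sum_iw_ip_i$ and $q_i=(Sp_i-\bar p)/\sigma_i$, we have on $\mathbb R$*

$$Sp_i=\bar p+\sigma_iq_i,\qquad N(q_i)=\alpha_i+D_i(S)p_i,\qquad (S-1)\bar p=\sum_iw_i\sigma_iq_i.\tag{4}$$

*(c) The derivatives $\dot p_{i,n}$ along any direction $\dot\theta$ of the parameters also extend to functions $\dot p_i\in\mathcal E$, and these satisfy the differentiated equations (4).*

*Proof.* (a) Expand (3) and collect it as $\sum_\mu\pi_\mu(t)\mu^t$, where $\mu$ runs over the products of the $\lambda_j$. Only finitely many monomials have $\mu$ above any given positive level, so each $\pi_\mu$ is a polynomial. If all $\pi_\mu$ vanish, then $f=0$ for large $t$. Otherwise take the largest $\mu$ with $\pi_\mu\neq0$. Taylor's formula at a sufficiently high order gives $f(t)=\pi_\mu(t)\mu^t+O(\mu_1^t)$ with $\mu_1<\mu$.

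(b) We use the Poincaré–Dulac theorem (see [16]). A holomorphic germ at a fixed point, with eigenvalues $0<|\lambda_j|<1$, is holomorphically conjugate to a triangular map

$$y_j\mapsto\lambda_jy_j+R_j(y_1,\dots,y_{j-1}),$$

where the $R_j$ are polynomials vanishing at $0$. Apply it to $G$ at $p^*$. By Proposition 1(c) and induction on $j$, each coordinate of an orbit of the triangular map is a finite linear combination of terms $n^k\mu^n$ with $\mu\in(0,1)$.

Replace $n$ by $t$, return to the original coordinates and take real parts. This gives functions of the form (3) that equal $p_{i,n}$ for large $n$. By (a), they satisfy (1) for all large real $t$. The formula $p(t)=B(p(t+1),p(t+2))$ continues them analytically to $\mathbb R$, with the correct values on all days. Uniqueness follows from (a).

(c) The pair $(p_n,\dot p_n)$ is an orbit of $(p,v)\mapsto(G(p),JG(p)v+\dot G(p))$. It converges to a fixed point, because $p_n\to p^*$ and $\|JG\|_\infty\le L$. The Jacobian there is block triangular, with both diagonal blocks equal to $JG(p^*)$. The argument of (b) applies, with the differentiated backward formula. ∎

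## 3 Identifiability

### 3.1 A transcendence property of the normal distribution

Let $U\subset\mathbb R^k$ be open and connected. Let $\mathbb M$ be the field of fractions of the complex-valued real-analytic functions on $U$. All subfields below contain $\mathbb C$, and $\operatorname{td}$ denotes transcendence degree over $\mathbb C$.

**Lemma 1.** *Let $q_1,\dots,q_n:U\to\mathbb R$ be analytic and non-constant, with $q_j\ne\pm q_l$ for $j\neq l$. Let $\mathbb F\subset\mathbb M$ be a field containing all $q_j$ and $N(q_j)$.*

*(a) We have $\operatorname{td}\mathbb F\ge n$. If $\mathbb F$ contains the coordinates of $U$, then $\operatorname{td}\mathbb F\ge n+k$.*

*(b) If $\mathbb F$ contains all $N'(q_j)$, then $\operatorname{td}\mathbb F\ge n+\operatorname{td}\mathbb C(q_1,\dots,q_n)$.*

*Proof.* We work with Kähler differentials $\mathrm df$ of $\mathbb M$ over $\mathbb C$. Functions are algebraically independent exactly when their differentials are linearly independent over $\mathbb M$. Write $N_j=N(q_j)$, $E_j=N'(q_j)$ and

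$$\omega_j=\mathrm dN_j-E_j\,\mathrm dq_j,\qquad \eta_j=\frac{\mathrm dE_j}{E_j}+q_j\,\mathrm dq_j,\qquad H=\operatorname{span}_{\mathbb M}(\eta_1,\dots,\eta_n).$$

By [13, Proposition 4], if $\sum_l c_l\,\mathrm dy_l/y_l+\mathrm dv=0$ with constants $c_l$ linearly independent over $\mathbb Q$, then $v$ is constant. Arbitrary constants reduce to this case by choosing a $\mathbb Z$-basis of the group they generate. Hence

$$\sum_jc_j\eta_j=0,\quad c_j\in\mathbb C\quad\Longrightarrow\quad\sum_jc_jq_j^2\ \text{ is constant}.\tag{5}$$

In particular each $\eta_j\ne0$.

A partial derivative $\partial$ acts on differentials by $\mathcal L(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$. Since $\partial E_j=-q_jE_j\partial q_j$, direct computation gives

$$\mathcal L\eta_j=0,\qquad\mathcal L\omega_j=(\partial N_j)\eta_j,\qquad \mathrm d\eta_j=0,\qquad \mathrm d\omega_j=E_j\,\mathrm dq_j\wedge\eta_j .$$

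*We claim that the $\omega_j$ are linearly independent modulo $H$.* Otherwise choose $a\ne0$, with minimal support $J$, such that $\sum_ja_j\omega_j\in H$. We may assume $1\in J$ and $a_1=1$. Applying $\mathcal L$ shows that $\partial a$ is another such relation, with smaller support. So all $a_j$ are constant.

Choose among the $\eta_j$ a basis $\xi_1=\eta_1,\xi_2,\dots,\xi_r$ of $H$, and write

$$\eta_j=\sum_lm_{jl}\xi_l,\qquad\sum_ja_j\omega_j=\sum_lb_l\xi_l .\tag{6}$$

Applying each $\mathcal L$ shows that the $m_{jl}$ are constant and that $b_l=\sum_ja_jm_{jl}N_j+\text{const}$. The exterior derivative of the second identity in (6) then gives

$$\sum_l\Big(\sum_ja_jm_{jl}\omega_j\Big)\wedge\xi_l=0.\tag{7}$$

Wedging with all the $\xi$'s except one shows that each bracket belongs to $H$. By minimality, $m_{jl}=m_{1l}$ for $j\in J$. Thus $\eta_j=\eta_1$ for $j\in J$, and (6), (7) give $b_l=0$ for $l>1$.

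Put $s=q_1^2$. By (5), for $j\in J$ we have $q_j^2=s+c_j$ and $E_j=e_jE_1$, with constants $c_j,e_j$. Here $e_1=1$, and $c_j\ne0$ for $j\neq1$. For $h=b_1/E_1$, the second identity in (6) becomes

$$2\,\mathrm dh=\Big(h+\sum_{j\in J}\frac{a_je_j}{q_j}\Big)\mathrm ds .$$

So $h$ is algebraic over $\mathbb C(s)$, and $2\,dh/ds=h+\sum_ja_je_j/q_j$ in a finite extension of $\mathbb C(q_1)$.

Take the normalized trace to $\mathbb C(q_1)$, which commutes with $d/ds$. For $j\ne1$ the trace of $1/q_j$ is zero, because $q_1^2+c_j$ is not a square in $\mathbb C(q_1)$. We obtain a rational function $g$ with

$$g'(x)=xg(x)+1 .$$

Orders of poles show that $g$ is a polynomial, and degrees show that no polynomial solves this equation. The claim follows.

The span of $\mathrm d\mathbb F$ has dimension $\operatorname{td}\mathbb F$ and contains the $\omega_j$. The linear map $\mathrm df\mapsto\nabla f\in\mathbb M^k$ kills the $\omega_j$, and it is onto when $\mathbb F$ contains the coordinates. This proves (a).

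In case (b) the span also contains $H$. Applying $\mathcal L$ shows that a minimal linear relation among the $\eta_j$ can be taken with constant coefficients. By (5), algebraically independent $q_j$ therefore give linearly independent $\eta_j$. Thus $\dim H\ge\operatorname{td}\mathbb C(q_1,\dots,q_n)$. ∎

### 3.2 The average determines the market

**Theorem 1.** *Consider a market, in the sense of Definition 1, whose average $(\bar p_n)$ is not constant. Any market that has the same average on infinitely many days is equal to it. Conversely, a constant average is shared by infinitely many markets.*

*Proof.* By Proposition 2, the two averages extend to the same $\bar p\in\mathcal E$. Index by $i$ the distinct types that occur in at least one market. Their shares satisfy $w_i,w_i'\ge0$ and $w_i+w_i'>0$. By Proposition 1(a), each type has a single price function $p_i$. Equations (4) hold with both $w$ and $w'$.

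Write $f\equiv g$ when $f-g$ is constant. Group the types with non-constant $q_i$ into classes: $i$ and $j$ are in the same class if $q_i=\pm S^sq_j$ for some $s\in\mathbb Z$. Choose a representative $a$ in each class, and let $\nu$ be the number of classes. For $i$ in the class $[a]$ write

$$q_i=\epsilon_iS^{s_i}q_a,\qquad\epsilon_i=\pm1,\qquad\epsilon_a=1,\quad s_a=0 .$$

*Step 1: if Laurent polynomials $R_a$ satisfy $\sum_aR_a(S)q_a\equiv0$, then they all vanish.*

Let $s=\max_i|s_i|$. Let $V_T$ be the real span of $1$, $\bar p$, all $p_i$, and all $S^nq_a$ with $-s\le n\le T+s$. By (4), $V_T$ contains $S^n\bar p$ and $S^np_i$ for $0\le n\le T+1$. It therefore contains $N(S^nq_a)$ for $0\le n<T$.

The $\nu T$ functions $S^nq_a$, $0\le n<T$, are non-constant. They are also distinct up to sign, since no $q_a$ is periodic. Lemma 1(a), applied to the field generated by $V_T$, gives $\dim V_T\ge\nu T$.

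The shifts of one nontrivial relation would give $T-O(1)$ independent linear relations among the $\nu T+O(1)$ generators of $V_T$. Then $\dim V_T\le(\nu-1)T+O(1)$, which is impossible for large $T$.

*Step 2: polynomial identities.* Set

$$P_a(z)=\sum_{i\in[a]}w_i\sigma_i\epsilon_iz^{s_i},\qquad\text{so that}\qquad(S-1)\bar p\equiv\sum_aP_a(S)q_a .$$

By Step 1, the shares $w'$ give the same $P_a$. At least one $P_a$ is nonzero. Otherwise $(S-1)\bar p$ would be constant with limit zero, and $\bar p$ would be periodic, hence constant.

From (4) we get

$$S(S-1)N(q_i)\equiv D_i(S)\Big(\sum_bP_b(S)q_b+\sigma_i(S-1)q_i\Big).\tag{8}$$

If some $q_i$ were constant, Step 1 would give $D_iP_b=0$ for every $b$. So every type belongs to a class.

Since $N(-x)=1-N(x)$, we have $N(q_i)\equiv\epsilon_iS^{s_i}N(q_a)$ for $i\in[a]$. Apply $\epsilon_iS^{-s_i}$ to (8). The left-hand side becomes $S(S-1)N(q_a)$, up to a constant. By Step 1, the Laurent polynomials

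$$\epsilon_iz^{-s_i}D_iP_b\quad(b\ne a)\qquad\text{and}\qquad D_iW_i\tag{9}$$

do not depend on $i\in[a]$, where

$$W_i(z)=\epsilon_iz^{-s_i}P_a(z)+\sigma_i(z-1).$$

*Step 3: each class contains one type.* It suffices to show that $\epsilon_i=1$, $s_i=0$, $D_i=D_a$ and $\sigma_i=\sigma_a$ for $i\in[a]$. Indeed, (4) then gives $p_i=p_a$ and $\alpha_i=\alpha_a$, so the two types coincide.

Suppose first that $P_b\ne0$ for some $b\ne a$. Then (9) gives $\epsilon_iz^{-s_i}D_i=D_a$. As $D_i(0)$ and $D_a(0)$ are positive, we get $s_i=0$, $\epsilon_i=1$ and $D_i=D_a$. Hence $W_i=W_a$, and $\sigma_i=\sigma_a$.

Suppose now that $P_b=0$ for all $b\neq a$, so that $P_a\ne0$. Any other class $[b]$ would contain one type, by the previous case. It would then have $P_b=w_b\sigma_b=w_b'\sigma_b>0$. Thus $[a]$ is the only class.

Let $v$ be the lowest exponent in $P_a$. Some $i$ has $s_i=v$, and its $W_i$ has no pole at $0$. By (9) and $D_j(0)\ne0$, no $W_j$ has a pole at $0$. This means $s_j\le v$ for all $j$, so $P_a=\kappa z^v$ with $\kappa\ne0$.

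At $z=1$ we have $D_iW_i=-\delta_i\epsilon_i\kappa$. Hence all $\epsilon_i$ equal $\epsilon_a=1$. There is then no cancellation in $P_a$, computed with either $w$ or $w'$. Since $w_i+w_i'>0$, all $s_i$ equal $s_a=0$. We have reached

$$W_i(z)=\kappa+\sigma_i(z-1),\qquad\kappa=\sum_iw_i\sigma_i=\sum_iw_i'\sigma_i .$$

If $\sigma_i<\kappa$ for some $i$, then $W_i$ has the negative root $1-\kappa/\sigma_i$. No $D_j$ has a negative root, so by (9) every $W_j$ shares this root. Then all $\sigma_j$ equal $\sigma_i<\kappa$, although $\kappa$ is their mean. So $\sigma_i\ge\kappa$ for all $i$. Averaging with the positive weights $(w_i+w'_i)/2$ gives $\sigma_i=\kappa$ for all $i$. Finally, (9) gives $D_i=D_a$.

*Step 4: conclusion.* By Step 3, $P_a=w_a\sigma_a=w_a'\sigma_a$ for every type $a$. Hence $w=w'$.

For the converse, let $\bar p_n=u$ for all $n$. A type with $p_0=u$ and $\alpha=\frac12+\delta u$ keeps the price $u$, by (1). Such types exist for small $\delta$, and they can be mixed into the market in any proportion. ∎

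We call $\theta\in\Theta_K$ *regular* if its $K$ types are distinct and its average is not constant. The second condition holds whenever $\bar p_0\ne\sum_iw_ip_i^*$.

**Corollary 1.** *If $\theta$ is regular, the functions $1$ and $S^nq_i$, for $n\in\mathbb Z$ and $1\le i\le K$, are linearly independent.*

*Proof.* Apply Steps 1–3 with $w'=w$. ∎

**Remark 1.** The law of the estimates matters. If $\varepsilon$ is uniform on $[-1,1]$, stations with identical parameters and prices close to equilibrium obey linear equations. A small change of their initial prices that preserves the mean is then invisible in the average.

### 3.3 Stability

**Proposition 3.** *Let $\theta$ be regular. If the derivative of $\bar p_n$ along $\dot\theta$ vanishes on infinitely many days, then $\dot\theta=0$.*

*Proof.* By Proposition 2, $\dot{\bar p}=0$ on $\mathbb R$. With $E_i=N'(q_i)$, the differentiated equations read

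$$\sigma_i\dot q_i=S\dot p_i-\dot\sigma_iq_i,\qquad E_i\dot q_i=\dot\alpha_i+\dot D_i(S)p_i+D_i(S)\dot p_i,\qquad\sum_i(w_i\dot p_i+\dot w_ip_i)=0.\tag{10}$$

Fix $T>6K$. Let $\mathbb F_T$ be generated by the $S^np_i$ with $0\le n\le T+1$, together with the $S^T\dot p_i$ and $S^{T+1}\dot p_i$. Thus $\operatorname{td}\mathbb F_T\le KT+4K$. For $n=T-1,\dots,0$ put

$$\mathbb F_n=\mathbb F_{n+1}(S^nE_1,\dots,S^nE_K).$$

By Corollary 1 and Lemma 1(a), the field generated by the above $S^np_i$ has transcendence degree at least $KT$. It is also generated by the $S^nq_i$ with $0\le n<T$ and the $2K$ functions $p_i,S^{T+1}p_i$. So those $S^nq_i$ generate a field of transcendence degree at least $KT-2K$. Lemma 1(b) gives $\operatorname{td}\mathbb F_0\ge2KT-2K$.

The $T$ extensions therefore add at least $KT-6K>(K-1)T$ to the transcendence degree. Hence, for some $n$, the functions $S^nE_1,\dots,S^nE_K$ are algebraically independent over $\mathbb F_{n+1}$.

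By (10) and downward induction, for every $n<T$ we have $S^n\dot q_i\in\mathbb F_{n+1}$ and

$$S^n\dot p_i\in\gamma_i^{-1}(S^nE_i)(S^n\dot q_i)+\mathbb F_{n+1}.$$

The last equation of (10) gives $\sum_iw_i\gamma_i^{-1}(S^n\dot q_i)S^nE_i\in\mathbb F_{n+1}$. For the $n$ found above, this forces $\dot q_i=0$ for all $i$.

Differentiating the last equation of (4) and using Corollary 1 now gives $\dot w_i\sigma_i+w_i\dot\sigma_i=0$. Applying $S(S-1)$ to the second equation of (10) gives

$$\dot D_i(S)\Big(\sum_jw_j\sigma_jq_j+\sigma_i(S-1)q_i\Big)+\dot\sigma_iD_i(S)(S-1)q_i=0 .$$

If $K\ge2$, the coefficient of a $q_j$ with $j\ne i$ gives $\dot D_i=0$. Then $\dot\sigma_i=0$ and $\dot w_i=0$. If $K=1$, then $\dot w_1=0$, hence $\dot\sigma_1=0$ and $\dot D_1=0$. In both cases (10) gives $\dot p_i=0$ and $\dot\alpha_i=0$. ∎

**Theorem 2.** *Let $\Theta\subset\Theta_K$ be compact and let $\mathcal D$ be an infinite set of days.*

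*(a) If $\Theta$ is semialgebraic of dimension $r$, there are $2r+1$ days in $\mathcal D$ whose averages determine, among the markets of $\Theta$, every market of $\Theta$ with non-constant average.*

*(b) If $\Theta'\subset\Theta$ is a compact set of regular points, there are a finite set $\mathcal D'\subset\mathcal D$ and a constant $C$ such that*

$$\min_\pi|\theta-\pi\theta'|\le C\max_{n\in\mathcal D'}|\bar p_n(\theta)-\bar p_n(\theta')|\qquad(\theta\in\Theta',\ \theta'\in\Theta),$$

*where $\pi$ runs over the relabellings of the $K$ types.*

*Proof.* (a) We follow the argument of [11]. A relatively compact semianalytic set of dimension $e$ is a finite union of connected semianalytic analytic manifolds of dimension at most $e$ [17].

Decompose $\Theta\times\Theta$ in this way. Discard the pieces on which all functions $\bar p_n(\theta)-\bar p_n(\theta')$ vanish. On each remaining piece choose a pair with different average paths. By Proposition 2(a), one sufficiently late day of $\mathcal D$ separates all the chosen pairs. Requiring equality on that day lowers the dimension of each remaining piece.

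Decompose again and repeat. After $2r+1$ days, every pair that agrees on all of them lies in a discarded piece. Theorem 1 applies to such pairs.

(b) Suppose the estimate fails. Exhaust $\mathcal D$ by increasing finite sets $\mathcal D_k$, and choose pairs $(\theta_k,\theta'_k)$ that violate it for $\mathcal D_k$ and $C=k$. Along a subsequence they converge to a pair with equal averages on $\mathcal D$. By Theorem 1, after relabelling both sequences converge to the same regular $\theta$.

A limit point of $(\theta'_k-\theta_k)/|\theta'_k-\theta_k|$ is then a unit vector along which every $\bar p_n$, $n\in\mathcal D$, has zero derivative. This contradicts Proposition 3. ∎

### 3.4 Consecutive days

Theorem 2 does not say which days to use. In the myopic case, an explicit window works generically. The myopic points of $\Theta_K$ form a convex open subset $\Theta_K^0$ of $\mathbb R^d$, where $d=6K-1$.

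**Theorem 3.** *For Lebesgue-almost every $\theta\in\Theta_K^0$, no other myopic market with at most $K$ types has the same first $6K$ averages $\bar p_0,\dots,\bar p_{6K-1}$. For almost every $\theta$, a continuum of such markets has the same first $6K-2$ averages.*

*Proof. Step 1: reduction.* Let $\Gamma$ replace the initial prices by those of the next day. By Proposition 1, $\Gamma$ is an analytic diffeomorphism of $\Theta^0_K$, and $\bar p_n\circ\Gamma=\bar p_{n+1}$.

Suppose that $\nabla\bar p_T$ is a combination of the earlier gradients, with meromorphic coefficients. Composing with $\Gamma$ shows that all later gradients lie in the same span. By Proposition 3, the gradients span a space of dimension $d$. So the Jacobian determinant of $\Phi=(\bar p_0,\dots,\bar p_{d-1})$ vanishes only on a null set $\Sigma$. The second assertion follows from the implicit function theorem.

By Sard's theorem, $\Phi(\Sigma)$ is null, and hence so is $\Phi^{-1}(\Phi(\Sigma))$. The pairs of points outside $\Sigma$ with equal $\Phi$ are covered by countably many graphs of analytic diffeomorphisms $\psi$, each defined on a ball $U$. On $U$, the function $\bar p_d\circ\psi-\bar p_d$ vanishes either identically or on a null set. It therefore suffices to prove:

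$$\bar p_n\circ\psi=\bar p_n\ \text{ on }U\text{ for }0\le n\le d\quad\Longrightarrow\quad\psi\text{ is a relabelling}.$$

*Step 2: a count.* From now on all quantities are functions of $\theta\in U$, and a prime denotes composition with $\psi$.

The $Kd$ functions $q_{i,n}$, $0\le n<d$, are non-constant and distinct up to sign. Indeed, an identity of this kind would extend to $\Theta_K^0$ and, through $\Gamma$, to all later days. By Proposition 2(a), this contradicts Corollary 1. The same holds for the $q'_{i,n}$.

Let $\mathbb F$ be generated by the coordinates of $\theta$ and the $p_{i,n}$ with $1\le n\le d$. With $g_i=\gamma_i+\delta_i$, it contains

$$N_{i,n}:=N(q_{i,n})=\alpha_i+\gamma_ip_{i,n}-g_ip_{i,n+1},\qquad 0\le n<d.\tag{11}$$

By Lemma 1(a), $\operatorname{td}\mathbb F=Kd+d$, so these generators are algebraically independent. The same holds for $\mathbb F'$.

Let $I$ be the set of $(i,n)$ such that $q_{i,n}$ equals some $\pm q'_{j,l}$, with $0\le n,l<d$. Lemma 1(a) gives $\operatorname{td}\mathbb F\mathbb F'\ge2Kd-|I|+d$. Put

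$$\mathbb B_0=\mathbb C\big(\bar p_0,\dots,\bar p_d,\ q_{i,n}:(i,n)\in I\big),\qquad\mathbb B=\mathbb B_0\big(N_{i,n}:(i,n)\in I\big).$$

Since $\mathbb B\subset\mathbb F\cap\mathbb F'$, we obtain

$$\operatorname{td}\mathbb B\le\operatorname{td}\mathbb F+\operatorname{td}\mathbb F'-\operatorname{td}\mathbb F\mathbb F'\le d+|I|.\tag{12}$$

*Step 3: coordinates.* Set $\kappa_i=w_i\sigma_i$, $\bar p_{-1}=\bar p_0$ and $q_{i,-1}=(p_{i,0}-\bar p_0)/\sigma_i$. For $-1\le n<d$,

$$p_{i,n+1}=\bar p_n+\sigma_iq_{i,n},\qquad\bar p_{n+1}-\bar p_n=\sum_i\kappa_iq_{i,n}.\tag{13}$$

Thus $\mathbb F$ is also generated by the following $Kd+d$ elements, which must be algebraically independent: $\bar p_0$; all $\kappa_i,\alpha_i,\gamma_i,g_i$; all $q_{i,n}$ with $0\le n<d$; and $w_i,q_{i,-1}$ for $i<K$. Equation (11) becomes

$$N_{i,n}=\alpha_i+\gamma_i\bar p_{n-1}+\gamma_i\sigma_iq_{i,n-1}-g_i\bar p_n-g_i\sigma_iq_{i,n}.\tag{14}$$

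For fixed $i$ we need two facts.

(V1) The rows $(1,p_{i,n},p_{i,n+1})$ of any three days $0\le n<d$ are linearly independent.

(V2) If $K\ge2$, so are the rows $(1,\bar p_{n-1},\bar p_n,q_{i,n-1},q_{i,n})$ of any five days $1\le n<d$.

The variables involved are algebraically independent, so we may test the determinants on particular values. Take $p_{i,n}=2^n+3^n$ for (V1). Take $\bar p_n=2^n+3^n$ and $q_{i,n}=4^n+5^n$ for (V2). Column operations reduce both to generalized Vandermonde determinants with distinct positive bases, which are nonzero.

*Step 4: $I$ contains every pair.* Call a day $n$ *full* if $(i,n)\in I$ for all $i$. Let $f$ be the number of full days, and suppose $f\le d-1$.

By (13), the increment of the average on a day that is not full involves its own variable $q_{i,n}$ outside $I$. The increments on full days are $f$ linear forms in $\kappa$ with generic coefficients. Hence

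$$\operatorname{td}\mathbb B_0\ge|I|+1+(d-f)+\min(f,K).$$

This contradicts (12) if $f\le K$. If $f>K$, it suffices to find $f-K$ derivations of $\mathbb F$ that vanish on $\mathbb B_0$ and are linearly independent on the $N_{i,n}$, $(i,n)\in I$.

Suppose $K<f\le4K$. By (V1), the partial derivatives in $\alpha_i,\gamma_i,g_i$ have rank at least $K\min(f,3)\ge f-K$, as required.

Suppose $4K<f\le6K-2$. Then $K\ge2$ and $f\ge9$. Let $n_i$ be the first day with $(i,n_i)\in I$, and number the types so that $n_K$ is the largest. To the previous $3K$ derivations add, for $i<K$, the derivations $\partial/\partial w_i$ and

$$Y_i=\frac1{\kappa_i}\frac{\partial}{\partial q_{i,n_i-1}}-\frac1{\kappa_K}\frac{\partial}{\partial q_{K,n_i-1}}.$$

When $n_i=0$ the second term is omitted, since $q_{K,-1}$ is determined by $\sum_j\kappa_jq_{j,-1}=0$. These $5K-2\ge f-K$ derivations vanish on $\mathbb B_0$.

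Let a linear combination $X$ of them vanish on all $N_{i,n}$ with $(i,n)\in I$. Fix $i$. On each full day $n>n_i$, the derivation $X$ kills $\bar p_{n-1},\bar p_n,q_{i,n-1},q_{i,n}$, and there are at least eight such days. By (14) and (V2), $X$ kills $\alpha_i,\gamma_i,g_i,\sigma_i$, and hence $w_i=\kappa_i/\sigma_i$.

So $X$ is a combination of the $Y_i$ alone. For $i<K$, the identity $0=XN_{i,n_i}=\gamma_i\sigma_iXq_{i,n_i-1}$ shows that the coefficient of $Y_i$ vanishes. The derivations are therefore independent, and (12) is contradicted again. We conclude that $f=d$.

*Step 5: conclusion.* Let $Q$ and $Q'$ be the $d\times K$ matrices of the $q_{i,n}$ and $q'_{i,n}$. Their entries are the same independent variables, up to position and sign. By (13), $Q\kappa=Q'\kappa'$, so all minors of order $K+1$ of $(Q'\mid Q\kappa)$ vanish. As the $\kappa_i$ are algebraically independent over $\mathbb C(Q)$, each column of $Q$ lies in the column span of $Q'$. Thus $Q=Q'\Pi$ for a matrix $\Pi$ over $\mathbb C(Q)$.

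By Cramer's rule, the entries of $\Pi$ are homogeneous of degree zero, and their reduced denominators divide every minor of order $K$ of $Q'$. Since $d\ge2K$, two such minors involve disjoint sets of variables and are coprime. So $\Pi$ is constant. Comparing entries shows that it is a signed permutation matrix. The signs are positive, because $\kappa'=\Pi\kappa$ and both vectors are positive.

After relabelling, $Q'=Q$ and $\kappa'=\kappa$. If $K\ge2$, then (14) and (V2) show that $\alpha_i,\gamma_i,g_i,\sigma_i$ agree in the two markets. If $K=1$, then $\sigma_1=\kappa_1$ and $p_{1,n}=\bar p_n$, and we use (11) and (V1). Finally $w_i=\kappa_i/\sigma_i$, and (11) at $n=0$ gives $p_{i,0}$. ∎

## 4 Parameter estimation

*The calibration for Trento.* In [1], the shares, the values $\sigma_i>0$ and the initial prices are fixed, and the three clusters are formed from the initial prices. Each cluster's quadruple $(\alpha,\beta,\gamma,\delta)$ can be rescaled without any effect. So the twelve coefficients act through nine ratios, and only these ratios can be compared across clusters.

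Theorem 1 shows that, for an exact non-constant path of the model, this is the only ambiguity. The normalized parameter box is compact and semialgebraic of dimension nine. By Theorem 2(a), nineteen suitably chosen days determine the nine ratios. We do not assert that the particular days used in [1] have this property.

*The number of clusters.* With exact data and a non-constant average, Theorem 1 determines the number of distinct normalized cost vectors and their shares. For a fixed number of types, Theorem 2(b) controls the effect of small errors. Without a bound on that number, finite precision imposes a real limit.

**Proposition 4.** *Consider a market with the constant $L$ from the proof of Proposition 1, and put $R=\|p_0-p^*\|_\infty$. For every $T\ge1$ there is a market, made of at most $T+2$ of its types, whose average differs from the original one by at most $2RL^T/(1-L)$ on every day.*

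*Proof.* Apply Carathéodory's theorem to the vectors $(p_{i,0},\dots,p_{i,T-1},p_i^*)\in\mathbb R^{T+1}$. It gives shares $w'$, supported on at most $T+2$ types, with the same barycentre as $w$. Since $|p_{i,n}-p_i^*|\le RL^n$,

$$e:=\sup_n\Big|\sum_iw_i'p_{i,n}-\bar p_n\Big|\le2RL^T .$$

Let $\Delta$ be the supremum, over days and retained types, of the difference between the prices in the two markets. The averages differ by at most $\Delta+e$, and (2) gives $\Delta\le L(\Delta+e)$. Hence $\Delta+e\le e/(1-L)$. ∎

**Remark 2.** For fixed $L$ and $R$, an average known up to an error $\eta$ can thus always be explained by $O(\log(1/\eta))$ types. Finer heterogeneity requires more precise data or individual prices. We have not decided whether $6K-1$ days suffice in Theorem 3, or whether Theorem 1 extends to a continuum of types.
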